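# Minimax Noise Tolerance in Deterministic Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic guarantees for sparse subspace clustering depend on the inradius $r$ and on the margin $g$ by which inradius exceeds subspace incoherence. Wang and Xu proved that adversarial noise of order $rg$ can be tolerated, and asked whether order $g$ is possible without further assumptions. We show that under their hypothesis no algorithm can improve on $rg$. For subspaces of dimension at most $d$, the optimal tolerance has order $\min\{g,\ rg+\sqrt{rg/d}\}$, and convex programs attain it. Above this threshold, and up to noise $\delta$ of order $g$, the minimax fraction of false connections has order $\delta^2/(rg)$, and the Lasso attains it. If the margin is measured on the noiseless data, as by Soltanolkotabi and Candès, the two answers become $g/d$ and $\delta/g$.

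## 1 Introduction

In subspace clustering we observe points near a union of unknown linear subspaces and wish to group them by subspace. Sparse Subspace Clustering (SSC; Elhamifar and Vidal, 2013) regresses each point on the others with an $\ell_1$ penalty and uses the coefficients as edges of a graph. Its basic guarantee is *subspace detection*: every point selects at least one neighbor, and selects neighbors only from its own subspace.

Without a probabilistic model, detection is governed by two quantities. The inradius $r_\ell$ measures how well cluster $\ell$ fills its subspace. The incoherence $\mu_\ell$ measures how strongly other points align with the dual solutions of that cluster. Suppose $r_\ell\ge r$ and $r_\ell-\mu_\ell\ge g$ for all $\ell$. Soltanolkotabi and Candès (2012) showed that $g>0$ suffices without noise. Wang and Xu (2016) showed that the Lasso form of SSC withstands arbitrary perturbations of length $O(rg)$. They noted that $g$ is an upper limit, and left open whether the factor $r$ can be removed. They also asked whether more noise can be tolerated under a more forgiving measure of success.

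We answer both questions by finding the minimax rates of this model. The factor $r$ cannot be removed by any method. At noise of order $rg$ there is a data matrix with many valid explanations, and one of its points has no neighbor that is correct in all of them.

This obstruction needs high-dimensional subspaces. We determine the tolerance in every dimension, and give an estimator that improves on $rg$ whenever improvement is possible. We also show that the ordinary Lasso degrades at the optimal rate once exact detection is out of reach.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the results. Sections 5 and 6 prove the upper and lower bounds, and Section 7 lists what remains open.

## 2 Related works

### 2.1 Performance guarantees

Our definitions come from Soltanolkotabi and Candès (2012) and Wang and Xu (2016). So does the starting point of our upper bounds, which is to solve the problem inside the true cluster and split the dual solution along the subspace and its complement.

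Two later analyses tolerate more noise under different hypotheses. Charles, Jalali and Willett (2018) reach $(\min_\ell r_\ell-\max_\ell\mu_\ell)/5$ with an incoherence built from *unprojected* dual solutions. Tsakiris and Vidal (2018) treat one column at a time, and evaluate the incoherence at a Lasso parameter in an interval adapted to that column. They also stress that the incoherence depends on this parameter, so we make the parameter part of the hypothesis. Our lower bound shows that some change of hypothesis is unavoidable.

Elhamifar, Soltanolkotabi and Sastry (2014) bound the false coefficients of constrained $\ell_1$ minimization linearly in the noise level. They assume Gaussian noise and use an incoherence taken over all directions in a subspace. Our linear upper bound in Theorem 6 is in the same spirit.

### 2.2 Impossibility results

The closest lower bound we know is due to Wang, Wang and Singh (2016). They show that small perturbations can split a cluster into pieces that cannot be merged correctly, and they use a lifted regular simplex, as we do. Their obstruction concerns connectivity, and detection still holds in their example. We know of no earlier minimax analysis of detection under the margin condition.

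| Hypothesis | Previously sufficient | Optimal tolerance | Minimax error above it |
|---|---|---|---|
| Projected margin, any dimension | $rg$ | $rg$ | $\delta^2/(rg)$ |
| Projected margin, dimension $\le d$ | $rg$ | $\min\{g,\ rg+\sqrt{rg/d}\}$ | $\delta^2/(rg)$ |
| Noiseless margin, dimension $\le d$ | no noise | $g/d$ | $\delta/g$ |

*Table 1: Rates up to absolute constants. The first two rows use $\lambda\asymp1/r$.*

## 3 Problem setup

**Notations.** An *instance* consists of unit vectors $y_1,\dots,y_N\in\mathbb R^n$, a partition of their indices into clusters, and observations $x_i$ with $\|x_i-y_i\|\le\delta$. The corresponding matrices are $Y$ and $X$. The clean points of cluster $\ell$ span $\mathcal S_\ell$, and $\mathbb P_{\mathcal S}$ is the orthogonal projection onto $\mathcal S$. For an index $i$, let $A_i$ be the rest of its cluster and $B_i$ the indices outside its cluster. We write $c_A$ for $c$ with all entries outside $A$ set to zero.

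An *estimator* maps $X$ to a matrix $C=[c_1,\dots,c_N]$ with zero diagonal. It may be randomized and may know the parameters of the model.

**Definition 1 (Error and detection).** The error of column $i$ is $\|(c_i)_{B_i}\|_1/\|c_i\|_1$, or $1$ if $c_i=0$. Let $\operatorname{err}(C)$ be the largest column error. The *subspace detection property* is $\operatorname{err}(C)=0$. For a class $\mathcal M$ of instances, put
$$R(\mathcal M)=\inf_{\text{estimators}}\ \sup_{\mathcal M}\ \mathbb E\operatorname{err}(C).$$
Detection is *impossible* on $\mathcal M$ if, for every estimator and every $\eta>0$, there is an instance in $\mathcal M$ on which $\Pr(\operatorname{err}(C)=0)<\eta$.

A correct clustering yields a matrix with zero error. Hence exact clustering is impossible whenever detection is.

**Method.** All programs for column $i$ range over vectors $c$ whose $i$th entry is zero. *Lasso-SSC* minimizes
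$$F(c)=\|c\|_1+\frac\lambda2\|x_i-Xc\|^2. \tag{3.1}$$
We also use two programs that force one coefficient to be large:
$$\min_c\ F(c)\quad\text{s.t.}\quad \|c\|_1\le(d+1)\|c\|_\infty, \tag{3.2}$$
$$\min_{c,\ s\ge1}\ s\quad\text{s.t.}\quad \|c\|_1\le s\le d\|c\|_\infty,\quad \|x_i-Xc\|\le2\delta s. \tag{3.3}$$
*Rounding* a solution means keeping only one entry of largest magnitude.

Fixing the position and sign of the large coefficient splits each program into $2(N-1)$ convex ones. This device is familiar from $\ell_1/\ell_\infty$ minimization (Demanet and Hand, 2014). A residual budget that grows with the $\ell_1$ norm appears in Rosenbaum and Tsybakov (2010).

**Models of analysis.** Subspaces, points and noise are all deterministic. We place no limit on $n$, $N$ or the number of clusters.

## 4 Main results

**Definition 2 (Inradius).** $r_\ell$ is the largest radius of a centered ball of $\mathcal S_\ell$ that lies in $\operatorname{conv}\{\pm y_k:k\in A_i\}$ for every $i$ in cluster $\ell$.

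**Definition 3 (Incoherence).** Let $i$ belong to cluster $\ell$.

- The *projected dual direction* at $\lambda$ (Wang and Xu) is $\mathbb P_{\mathcal S_\ell}\nu/\|\mathbb P_{\mathcal S_\ell}\nu\|$, where $\nu$ maximizes $\langle x_i,\nu\rangle-\|\nu\|^2/(2\lambda)$ subject to $|\langle x_k,\nu\rangle|\le1$ for $k\in A_i$. It is zero if the projection vanishes.
- The *noiseless dual direction* (Soltanolkotabi and Candès) is $\nu/\|\nu\|$, where $\nu$ is the shortest maximizer of $\langle y_i,\nu\rangle$ subject to $|\langle y_k,\nu\rangle|\le1$ for $k\in A_i$. This $\nu$ lies in $\mathcal S_\ell$.

In either case, $\mu_\ell$ is the maximum of $|\langle v,y_j\rangle|$ over dual directions $v$ of cluster $\ell$ and indices $j$ outside it.

Let $\mathcal M_\lambda(r,g,d,\delta)$ be the class of instances with noise at most $\delta$ such that
$$\dim\mathcal S_\ell\le d,\qquad r_\ell\ge r,\qquad r_\ell-\mu_\ell\ge g\qquad\text{for every }\ell,$$
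using the projected incoherence at $\lambda$. Define $\mathcal M_\circ(r,g,d,\delta)$ likewise with the noiseless incoherence.

Throughout, $0<g\le r\le10^{-7}$. Only the lower bounds need $r$ to be small, and we have not optimized any constant.

### 4.1 Projected margin

**Theorem 4 (Unrestricted dimension).** Let $\lambda\ge1/r$. If $\delta\ge5\cdot10^4\,g/\lambda$, then detection is impossible on $\mathcal M_\lambda(r,g,\infty,\delta)$. In particular, it is impossible for every $\lambda\ge1/r$ once $\delta\ge5\cdot10^4\,rg$.

**Sharpness of the known guarantee.** The deterministic theorem of Wang and Xu requires $\delta\le\min_\ell r(r_\ell-\mu_\ell)/(2+7r_\ell)$ and $1/r<\lambda\lesssim g/\delta$. By Theorem 4, neither the noise bound nor the upper limit on $\lambda$ can be relaxed beyond a constant factor, even by replacing the Lasso with another algorithm.

This remains true if $\min_\ell r_\ell$ must equal $r$. One simply appends a noiseless cluster of inradius $r$ in an orthogonal plane.

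**Theorem 5 (Every dimension).** Let $2/r\le\lambda\le4/r$ and $2\le d\le\infty$. Put $\mathcal M=\mathcal M_\lambda(r,g,d,\delta)$ and
$$\delta^*=\min\Big\{g,\ rg+\sqrt{rg/d}\Big\}.$$

1. If $\delta\le\delta^*/400$, then Lasso-SSC or rounded (3.2) has the detection property on all of $\mathcal M$.
2. If $\delta\ge2\cdot10^8\,\delta^*$, then detection is impossible on $\mathcal M$.
3. If $10^5\delta^*\le\delta\le g/1000$, then
$$\frac{\delta^2}{51\,rg}\le R(\mathcal M)\le\frac{48\,\delta^2}{rg}.$$
Lasso-SSC attains the upper bound for every $\delta\le g/100$.
4. If $\delta\ge2g$, then $R(\mathcal M)=1$.

**Three regimes.** The tolerance has order $g$ exactly when $d\lesssim r/g$. It has order $\sqrt{rg/d}$ for $r/g\le d\le1/(rg)$, and order $rg$ for larger $d$.

**Approximate detection.** Lasso-SSC keeps almost all of each column's weight in the correct cluster up to $\delta=g/100$, in any dimension. The factor $r$ is therefore a cost of exactness alone.

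### 4.2 Noiseless margin

The projected incoherence depends on the noise, so one might prefer a hypothesis on the clean data. This turns out to give no dimension-free protection.

**Theorem 6.** Let $2\le d<\infty$ and $\mathcal M=\mathcal M_\circ(r,g,d,\delta)$.

1. If $\delta<g/(4d)$, then rounded (3.3) has the detection property on all of $\mathcal M$.
2. If $\delta\ge10^5g/d$, then detection is impossible on $\mathcal M$.
3. If $1320\,g/d\le\delta\le g/20$, then $\delta/(33g)\le R(\mathcal M)\le8\delta/g$. Program (3.3) attains the upper bound.
4. If $\delta\ge2g$, then $R(\mathcal M)=1$.

In particular, for fixed $r$ and $g$, any positive noise level makes detection impossible in sufficiently high dimension.

### 4.3 Geometric interpretations

Our hard instances contain a point that is represented by $m+1$ interchangeable groups of neighbors, arranged as a simplex of radius $\epsilon$. Any one group could be foreign. Deleting it moves the centroid by only $\epsilon/m$, which noise of that size can undo. If the dual direction also tilts away from the deleted group by an angle $\phi$, that group drops by about $\epsilon\phi$, and this supplies the margin.

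The noiseless dual is a linear program, so a tiny perturbation can produce a tilt of constant size. This gives $\delta\asymp g/m$. The Lasso dual tilts by about $\lambda\delta$, which gives $\lambda m\delta^2\asymp g$. The constraint $\epsilon\lesssim1$ then stops the construction at $\delta\asymp g/\lambda$.

The main work is to give each explanation a large inradius without adding any point that is a correct neighbor in all of them.

## 5 Proof of the Upper Bounds

Fix a column $i$ in cluster $\ell$. Write $x=x_i$, $y=y_i$, $A=A_i$, $B=B_i$, $\mathbb P=\mathbb P_{\mathcal S_\ell}$ and $\rho=r_\ell$. Then $g\le r\le\rho\le1$. By Definition 2, $y=Yc$ for some $c$ supported on $A$ with $\|c\|_1\le1/\rho$, and
$$\max_{k\in A}|\langle y_k,w\rangle|\ge\rho\|w\|\qquad(w\in\mathcal S_\ell). \tag{5.1}$$

In Sections 5.1–5.3 the instance lies in $\mathcal M_\lambda$, and we assume
$$\lambda\ge2/r,\qquad\delta\le g/100,\qquad\kappa:=\lambda\delta^2/g\le1/100.$$
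The last condition follows from the second when $\lambda\le4/r$.

### 5.1 Bounding the dual solution

Let $\hat c$ minimize $F$ among vectors supported on $A$, and put $t=\|\hat c\|_1$. The dual solution in Definition 3 is $\nu=\lambda(x-X\hat c)$. It satisfies
$$|\langle\nu,x_k\rangle|\le1\quad(k\in A),\qquad\langle\nu,X\hat c\rangle=t.$$
Set $\nu_1=\mathbb P\nu$ and $\nu_2=\mathbb P^\perp\nu$. Comparison with the clean representation of $y$ gives
$$t\le F(\hat c)\le\frac1\rho+\frac\lambda2\Big(\frac{2\delta}\rho\Big)^2\le\frac{1.02}\rho,\qquad
\|\nu_2\|\le\lambda\delta(1+t)\le\frac{2.02\,\lambda\delta}\rho. \tag{5.2}$$

For $k\in A$ we have $|\langle\nu_2,x_k\rangle|\le\delta\|\nu_2\|\le0.03g/\rho$. Together with (5.1), this yields
$$|\langle\nu_1,x_k\rangle|\le1.03,\qquad\|\nu_1\|\le\frac{1+0.03g/\rho}{\rho-\delta},\qquad\delta\|\nu_1\|\le0.011. \tag{5.3}$$
For $j\in B$, the margin condition gives
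$$|\langle\nu_1,x_j\rangle|\le(\rho-g+\delta)\|\nu_1\|\le\Big(1-\frac{0.98g}\rho\Big)\Big(1+\frac{0.03g}\rho\Big)\le1-\frac g{2\rho}. \tag{5.4}$$

### 5.2 Nearly optimal solutions have few false connections

Bounding each $\langle\nu_2,x_j\rangle$ separately costs a term linear in $\delta$. We bound their weighted sum, which costs only $\delta^2$.

**Lemma 7.** For every $c$,
$$\frac g{2\rho}\|c_B\|_1+\frac\lambda2\|\mathbb PX(c-\hat c)\|^2\le F(c)-F(\hat c)+\frac\lambda2\delta^2(1+\|c\|_1)^2.$$

*Proof.* Put $f=x-Xc$. Since $F(\hat c)=\langle\nu,x\rangle-\|\nu\|^2/(2\lambda)$,
$$F(c)-F(\hat c)=\|c\|_1-\langle\nu,Xc\rangle+\frac\lambda2\|\mathbb PX(c-\hat c)\|^2+\frac1{2\lambda}\|\lambda\mathbb P^\perp f-\nu_2\|^2. \tag{5.5}$$
Let $\xi=\mathbb P^\perp(x-Xc_A)$. Then $\|\xi\|\le\delta(1+\|c\|_1)$ and $\mathbb P^\perp Xc_B=\xi-\mathbb P^\perp f$. By dual feasibility and (5.4),
$$\|c\|_1-\langle\nu,Xc\rangle\ge\frac g{2\rho}\|c_B\|_1-\langle\nu_2,\xi\rangle+\langle\nu_2,\mathbb P^\perp f\rangle.$$
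The last two terms here and the last term of (5.5) add up to
$$\frac\lambda2\|\mathbb P^\perp f\|^2+\frac{\|\nu_2\|^2}{2\lambda}-\langle\nu_2,\xi\rangle\ \ge\ -\frac\lambda2\|\xi\|^2.\qquad\blacksquare$$

**Lemma 8.** If $F(c)\le F(\hat c)+\frac\lambda2\delta^2(1+t)^2$, then $c\ne0$ and $\|c_B\|_1\le12\kappa\|c\|_1$.

*Proof.* Put $s=\|c\|_1$ and $\Delta^2=\delta^2[(1+s)^2+(1+t)^2]$. Lemma 7 gives
$$\|\mathbb PX(c-\hat c)\|\le\Delta,\qquad\|c_B\|_1\le\lambda\rho\Delta^2/g.$$

We first compare $t$ with $s$. By the bounds of Section 5.1,
$$0.97t\le\langle\nu_1,X\hat c\rangle\le\langle\nu_1,Xc\rangle+\|\nu_1\|\Delta\le1.03s+0.011(2+s+t).$$
Hence $1+t\le1.1(1+s)$ and $\Delta^2\le2.21\,\delta^2(1+s)^2$.

Next choose $k\in A$ with $|\langle y_k,y\rangle|\ge\rho$. By (5.3), $|\langle y_k,\nu\rangle|=|\langle y_k,\nu_1\rangle|\le1.05$. Since $x=\nu/\lambda+X\hat c$,
$$\rho-\delta\le|\langle y_k,x\rangle|\le1.05/\lambda+(1+\delta)s+1.5\,\delta(1+s).$$
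As $1/\lambda\le\rho/2$ and $\delta\le\rho/100$, this forces $s\ge\rho/3$.

Also $s\le F(c)\le3/\rho$, by (5.2) and the hypothesis. On the interval $[\rho/3,3/\rho]$ we have $(1+s)^2/s\le16/(3\rho)$. Therefore $\|c_B\|_1/s\le2.21\cdot\frac{16}3\kappa\le12\kappa$. ∎

### 5.3 Achievability in Theorem 5

*Error of Lasso-SSC.* Every Lasso solution satisfies $F(c)\le F(\hat c)$. By Lemma 8 it is nonzero and has error at most $12\kappa\le48\delta^2/(rg)$.

*Detection when $\delta\le g/(50\lambda)$.* This is the regime of Wang and Xu. By (5.2) and (5.4), $|\langle\nu,x_j\rangle|<1$ for $j\in B$. Then (5.5) shows that $F(c)>F(\hat c)$ whenever $c_B\neq0$.

*Detection when $\delta\le\frac1{10}\sqrt{g/(\lambda d)}$.* Lemma 8 gives $t>0$. The vector $\mathbb PX\hat c/t$ is a convex combination of the points $\operatorname{sgn}(\hat c_k)\mathbb Px_k\in\mathcal S_\ell$ with $\hat c_k\neq0$. By Carathéodory's theorem, some $\tilde c$ supported on at most $d+1$ indices of $A$ has $\|\tilde c\|_1=t$ and $\mathbb PX\tilde c=\mathbb PX\hat c$.

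This $\tilde c$ is feasible for (3.2), and
$$F(\tilde c)\le F(\hat c)+\tfrac\lambda2\|\mathbb P^\perp(x-X\tilde c)\|^2\le F(\hat c)+\tfrac\lambda2\delta^2(1+t)^2.$$
So Lemma 8 applies to every solution $c$ of (3.2). Since $\kappa\le1/(100d)$,
$$\|c_B\|_1\le12\kappa\|c\|_1<\frac{\|c\|_1}{d+1}\le\|c\|_\infty.$$
Every largest entry of $c$ therefore lies in $A$.

If $\delta\le\delta^*/400$, then $\delta\le g/100$, and either $\delta\le rg/200$ or $\delta\le\sqrt{rg/d}/200$. As $\lambda\le4/r$, one of the two detection cases applies. ∎

### 5.4 Achievability in Theorem 6

Now let $t$ be the least $\ell_1$ norm of a representation $y=Yc$ supported on $A$. Then $t\ge1$, and some minimizer has at most $d$ nonzero entries. With $s=t$, that minimizer is feasible for (3.3).

Let $\nu$ be the noiseless dual solution. Then $\langle\nu,y\rangle=t$, and $\|\nu\|\le1/\rho$ by (5.1). For $j\in B$,
$$|\langle\nu,y_j\rangle|\le(\rho-g)\|\nu\|\le1-g\|\nu\|.$$
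A solution $(c,s)$ of (3.3) has $\|y-Yc\|\le4\delta s$. Consequently
$$\|c\|_1\le s\le t\le\|c\|_1-g\|\nu\|\,\|c_B\|_1+4\delta s\|\nu\|.$$
This gives $\|c_B\|_1\le4\delta s/g$ and $\|c\|_1\ge s(1-4\delta/g)$.

For $\delta\le g/8$, the error is thus at most $8\delta/g$. For $\delta<g/(4d)$, we get $\|c_B\|_1<s/d\le\|c\|_\infty$, so rounding selects an index in $A$. ∎

## 6 Proof of the Lower Bounds

We reduce the lower bounds to finding one data matrix with many explanations. We then give a general construction and specialize it to each notion of incoherence.

### 6.1 Reduction to ambiguous data

A family of instances is *ambiguous* if its members share the same $X$, and there is an index $\star$ such that every other index lies outside the cluster of $\star$ in at least one member.

**Lemma 9.** If one of our classes $\mathcal M$ contains an ambiguous family of $m+1$ instances, then $R(\mathcal M)\ge1/(m+1)$ and detection is impossible on $\mathcal M$.

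*Proof.* For any fixed output, the errors of column $\star$ sum to at least $1$ over the family. Averaging proves the first claim.

For the second, place $K$ copies of $X$ in orthogonal spaces, and choose their explanations independently and uniformly. Inradii and incoherences are unchanged, so the resulting instance lies in $\mathcal M$. The output is independent of these choices, and for each copy at least one choice makes it wrong. The average success probability is at most $(m/(m+1))^K$, which tends to zero. ∎

### 6.2 Construction of the instances

Let $m\ge3$. We work in the orthogonal sum of:

- a line spanned by a unit vector $e$;
- $W=\mathbb R^m$, containing unit vectors $w_0,\dots,w_m$ with sum zero and pairwise inner products $-1/m$;
- an auxiliary space $U$;
- planes $Q_0,\dots,Q_m$, where $Q_k$ contains unit vectors $q_{k,0},q_{k,1},q_{k,2}$ at angles of $120^\circ$;
- copies $E_0,\dots,E_m$ of $\mathbb C^{18m+1}$, regarded as real Euclidean spaces.

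The construction takes positive numbers $\alpha,\epsilon,a,\beta$, with $\tau=\epsilon/m$, a vector $z\in U$, and unit vectors $v_j\in\mathbb Re\oplus\mathbb Rw_j\oplus U$. They must satisfy
$$\alpha,\epsilon\le10^{-3},\quad\alpha\langle v_j,e\rangle=a,\quad\beta\le a,\quad\alpha^2\le a/8,\quad\tau\le a/80,\quad\|z\|\le3\tau. \tag{6.1}$$
In particular $a\le10^{-3}$. We build instances $j=0,\dots,m$.

**The special point.** Put $x_\star=e$. Its clean version in instance $j$ will be a unit vector of $\operatorname{span}(e,v_j)$ within $2\tau$ of $e$.

**Core points.** For $b\in\mathbb Re\oplus W$, write $[b]_{k,l}=b+\sqrt{1-\|b\|^2}\,q_{k,l}$. Put $b_k=\alpha e+\epsilon w_k$. The observed points of *core group* $k$ are $[b_k]_{k,l}+z$ for $l=0,1,2$. Their clean versions in instance $j$ are $[b_k^j]_{k,l}$, where
$$b_j^j=b_j,\qquad b_k^j=b_k+\tau w_j\quad(k\ne j).$$
For $k\ne j$, we have $b_k^j\perp w_j$ and $\|b_k^j\|^2=\|b_k\|^2-\tau^2$. It follows that the noise is at most $2\tau+\|z\|$, that $\|b_k^j\|\le0.002$, and that
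$$\langle v_j,[b_k^j]_{k,l}\rangle=a\quad(k\ne j),\qquad\frac1{3m}\sum_{k\ne j}\sum_l[b_k^j]_{k,l}=\alpha e. \tag{6.2}$$

**Padding points.** Put
$$V_j=\operatorname{span}(e,v_j)\oplus(W\cap w_j^\perp)\oplus\bigoplus_{k\ne j}Q_k,\qquad H_j=V_j\cap v_j^\perp.$$
Call a unit vector $\omega\in H_j$ *flat* if $\|\mathbb P_{Q_k}\omega\|\le1/40$ for all $k$. Let $T_j$ be a maximal $\frac12$-separated set of flat vectors. It is nonempty, and $|T_j|\le5^{3m}$ by the volume bound, because $\dim H_j\le3m$.

Let $\mathcal F_j\subset E_j$ be a maximal set of unit vectors whose pairwise Hermitian products have modulus at most $\frac12$. By maximality, the sets $\{\theta:|\langle f,\theta\rangle_{\mathbb C}|>\frac12\}$, $f\in\mathcal F_j$, cover the unit sphere. Each has measure $(3/4)^{18m}$, since $|\langle f,\theta\rangle_{\mathbb C}|^2$ has the $\mathrm{Beta}(1,18m)$ law for uniform $\theta$. Thus $|\mathcal F_j|\ge(4/3)^{18m}\ge5^{3m}$, and we may fix a surjection $\omega_j:\mathcal F_j\to T_j$.

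Let $\zeta$ be a primitive cube root of unity. *Padding group* $j$ consists of the unit vectors
$$\beta v_j+4a\,\omega_j(f)+\sqrt{1-\beta^2-16a^2}\ \zeta^lf,\qquad f\in\mathcal F_j,\quad l=0,1,2.$$
They carry no noise in any instance.

**Clusters.** List every core and padding point twice, and call the two copies *twins*. The *main cluster* of instance $j$ consists of $\star$, the core groups $k\ne j$, and padding group $j$. Every remaining pair of twins forms its own one-dimensional cluster. This family is ambiguous.

Put $S_j=V_j\oplus E_j$, so that $\dim S_j\le39m+3\le40m$. Let $K_j\subset S_j$ be the symmetric convex hull of the clean main cluster without $\star$.

**Lemma 10 (Inradius).** Let $\theta\in S_j\cap v_j^\perp$ be a unit vector and $0\le\sigma\le1$. Then
$$\max_{y\in K_j}\big\langle y,\ \sqrt{1-\sigma^2}\,v_j+\sigma\theta\big\rangle\ge\beta+a\sigma.$$

*Proof.* It suffices to find $y\in K_j$ with $\langle y,v_j\rangle\ge\beta$ and $\langle y,\theta\rangle\ge2a$, because $\beta(1-\sigma)+2a\sigma\ge\beta+a\sigma$. Every clean core or padding point of the main cluster meets the first requirement. For the second, write $\theta=\theta_H+\theta_E$ in $H_j\oplus E_j$.

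If $\|\theta_E\|\ge\frac12$, choose $f$ and $l$ with $\langle\zeta^lf,\theta_E\rangle\ge\|\theta_E\|/4$. The corresponding padding point gives at least $0.99/8-4a\ge2a$.

Otherwise $\|\theta_H\|\ge\sqrt3/2$. If $\theta_H/\|\theta_H\|$ is flat, choose $f$ with $\langle\omega_j(f),\theta_H\rangle\ge\frac78\|\theta_H\|\ge\frac12$, and then $l$ with $\langle\zeta^lf,\theta_E\rangle\ge0$. This padding point gives at least $2a$.

If it is not flat, then $\|\mathbb P_{Q_k}\theta\|\ge\sqrt3/80$ for some $k\ne j$. Some $l$ has $\langle q_{k,l},\theta\rangle\ge\sqrt3/160$, and the corresponding core point gives at least $0.01-0.002\ge2a$. ∎

In particular, the main cluster spans $S_j$. Removing one twin does not change a convex hull, so the inradius of the main cluster is that of $K_j$.

**Lemma 11 (Incoherence).** Use either noiseless dual directions or projected ones with $\lambda\ge2$. Every one-dimensional cluster has inradius $1$ and incoherence at most $0.51$. In the main cluster, the dual direction of each point other than $\star$ has inner product of magnitude at most $a/4$ with every clean outside point.

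*Proof.* Two clean points that are not twins have inner product of magnitude at most $0.51$. Indeed, their components in the spaces $Q_k$ and $E_k$ contribute at most $0.501$, and the remaining components contribute at most $0.005$. This proves the first claim.

Now compare a twinned clean point $y$ of the main cluster with a clean outside point. The magnitude of their inner product is:

- $\langle b_k^j,b_j\rangle=\alpha^2$ if both are core points;
- at most $17a^2$ if both are padding points;
- at most $5a\cdot0.002+4a/40$ if there is one of each, by flatness.

All three are at most $a/8$.

The noiseless dual solution for $y$ is $y$ itself: it is feasible, and because of the twin every maximizer has $\langle\nu,y\rangle=1$.

For the projected direction, let $x$ be the observation of $y$. Put the coefficient $1-1/(\lambda\|x\|^2)>0$ on its twin. This gives $\nu=x/\|x\|^2$, which has inner product $1$ with the twin. It is feasible by the bound $0.51$, so the optimality conditions hold. As $\|x-y\|\le5\tau$, the projected direction lies within $10\tau\le a/8$ of $y$. ∎

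It remains to control the dual direction of $\star$.

### 6.3 Projected margin

**Proposition 12.** Let $\lambda\ge1/r$, and let $m$ be an integer with $10^6\lambda r\le m\le10^{-7}\lambda/g$. Then $\mathcal M_\lambda\big(r,g,40m,10\sqrt{g/(\lambda m)}\big)$ contains an ambiguous family of $m+1$ instances.

*Proof.* Let $U$ be spanned by a unit vector $u$, and let $y_\star=e$. Set
$$\alpha=100r,\qquad\tau=2\sqrt{\frac g{\lambda m}},\qquad\epsilon=m\tau,\qquad z=-3\tau u,\qquad\phi=\frac{\tau(\lambda\alpha-1)}{\alpha+10\lambda\tau^2},$$
$$M=\sqrt{1+2\phi^2},\qquad v_j=\frac{e+\phi(u-w_j)}M,\qquad a=\frac\alpha M,\qquad h=4g+8a\phi,\qquad\beta=a-h.$$
Since $\lambda\alpha\ge100$ and $\lambda\tau^2=4g/m$, we have $0.9\lambda\tau\le\phi\le\lambda\tau$. Hence
$$3.6g\le\epsilon\phi\le4g,\qquad\phi^2\le4\cdot10^{-6}g/r,\qquad99r\le a\le100r. \tag{6.3}$$
Also $\epsilon\le10^{-3}$, $\tau\le0.002r$ and $h<a$. So (6.1) holds, and the noise is at most $5\tau$, as required.

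*Step 1: the projected dual direction of $\star$ is $v_j$.* The observed core points of the main cluster have mean $\bar x=\alpha e-\tau(w_j+3u)$. Spread the total weight
$$t=\frac{\alpha-1/\lambda}{\alpha^2+10\tau^2}>0$$
equally over them, and put $\nu=\lambda(e-t\bar x)$. This vector has the same inner product with each of those points, namely $\langle\nu,\bar x\rangle=1$. Since $\phi=\tau t/(1-t\alpha)$,
$$\nu=\frac{e+\phi(w_j+3u)}{\alpha-10\phi\tau}.$$

The space $S_j$ is the sum of $\operatorname{span}(e,u-w_j)$ and a space orthogonal to $e$, $u$ and $w_j$. It follows that $\mathbb P_{S_j}(w_j+3u)=u-w_j$, and so
$$\mathbb P_{S_j}\nu=\frac{v_j}{a-10\phi\tau/M}.$$
The padding points of the main cluster lie in $S_j$. Their inner product with $\nu$ is therefore $\beta/(a-10\phi\tau/M)$, which lies in $[0,1]$ because $10\phi\tau\le40g/m\le h$. Thus $\nu$ satisfies the optimality conditions.

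*Step 2: incoherence.* The clean points of core group $j$ have inner product $a-\epsilon\phi/M\in[0,a-3g]$ with $v_j$. For a point $y$ of padding group $k\ne j$, the relation $\omega_k(f)\perp v_k$ gives
$$|\langle v_j,y\rangle|\le\beta+4a\|v_j-v_k\|\le\beta+8a\phi=a-4g.$$
With Lemma 11, the main cluster has incoherence at most $a-3g$.

*Step 3: inradius.* Up to sign, every unit vector of $S_j$ has the form $\xi=\sqrt{1-\sigma^2}\,v_j+\sigma\theta$ of Lemma 10. If $\sigma\ge h/a$, that lemma shows that the support function of $K_j$ at $\xi$ is at least $a$.

If $\sigma<h/a$, use the point $\alpha e$, which lies in $K_j$ by (6.2). Its component along $v_j$ is $a$, and its orthogonal component has length $\sqrt2a\phi$. As $\phi\le h/(8a)$,
$$\langle\alpha e,\xi\rangle\ge a-a\sigma^2-\sqrt2a\phi\sigma\ge a-1.2\,h^2/a.$$
By (6.3), $h^2/a\le32g^2/a+128a\phi^2\le0.4g$.

The inradius is therefore at least $a-g\ge r$, and the margin is at least $2g$. Lemma 11 covers the other clusters. ∎

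### 6.4 Noiseless margin

**Proposition 13.** For every $m\ge640$, the class $\mathcal M_\circ(r,g,40m,32g/m)$ contains an ambiguous family of $m+1$ instances.

*Proof.* Let $U$ have an orthonormal basis $u_0,\dots,u_m$. Set
$$a=\beta=2r,\quad\alpha=32r,\quad\epsilon=16g,\quad z=0,\quad v_j=\frac{e-w_j+\sqrt{254}\,u_j}{16},\quad y_\star=\frac{e+\tau v_j}{\|e+\tau v_j\|}.$$
Then (6.1) holds, and the noise is at most $2\tau=32g/m$. By Lemma 10, the main cluster has inradius at least $a$.

Let $\nu\in S_j$ be feasible for the dual program of $\star$. Then $\langle\nu,e\rangle\le1/\alpha$ by (6.2), and $\|\nu\|\le1/a$ by the inradius bound. The vector $v_j/a$ is feasible. It maximizes $\langle\nu,e\rangle$, and it is the only maximizer of $\langle\nu,v_j\rangle$ in $S_j$. It is therefore the only maximizer of $\langle\nu,y_\star\rangle$ in $S_j$, so the dual direction is $v_j$.

Core group $j$ has inner product $(\alpha-\epsilon)/16=a-g$ with $v_j$. For a point of padding group $k\ne j$, the component in $V_k$ has length $\sqrt{17}a$ and is orthogonal to $u_j$. Its inner product with $v_j$ thus has magnitude at most $\sqrt{34}\,a/16\le a-g$. Lemma 11 completes the proof. ∎

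### 6.5 Noise larger than the margin

**Proposition 14.** Let $d\ge2$, $\delta\ge2g$ and $\lambda>2$. On both $\mathcal M_\lambda$ and $\mathcal M_\circ$, we have $R=1$ and detection is impossible.

*Proof.* Take orthonormal vectors $e,q_0,\dots,q_m$. Observe $x_\star=e$ and two copies of each point $\frac12e\pm\frac{\sqrt3}2q_k$.

In instance $j$, the main cluster consists of $\star$ and group $j$, without noise. For $k\ne j$, the clean points are $(\frac12-g)e\pm\sqrt{1-(\frac12-g)^2}\,q_k$, and each pair of twins is a cluster. The noise is at most $2g$.

The main cluster has inradius $\frac12$. Under both definitions, the dual solution of $\star$ is $2e$, and each twin in the main cluster is its own dual direction. Its incoherence is therefore $\frac12-g$. The other clusters have inradius $1$ and incoherence at most $\frac12+2g$.

Each index other than $\star$ shares its cluster in only one instance. Averaged over $j$, any output has error at least $m/(m+1)$ and succeeds with probability at most $1/(m+1)$. Let $m\to\infty$. ∎

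### 6.6 Proof of the lower bounds in Theorems 4–6

All our classes grow with $d$ and $\delta$. Proposition 14 gives part 4 of Theorems 5 and 6.

*Theorem 4.* Take $m=\lfloor10^{-7}\lambda/g\rfloor$. Since $rg\le10^{-14}$, we have $m\ge\frac12\cdot10^{-7}\lambda/g\ge10^6\lambda r$. The noise in Proposition 12 is then at most $5\cdot10^4g/\lambda$. Apply Lemma 9.

*Theorem 5.* In part 3 we have $\delta^*<g$, so $\delta\ge10^5(rg+\sqrt{rg/d})$. Take $m=\lceil100g/(\lambda\delta^2)\rceil$. From $\delta\le g/1000$ we get
$$m\ge25\cdot10^6\ge10^6\lambda r,\qquad m+1\le51rg/\delta^2.$$
The lower bound on $\delta$ then gives $m\le10^{-7}\lambda/g$ and $40m\le d$. Proposition 12 and Lemma 9 show that $R\ge\delta^2/(51rg)$ and that detection is impossible.

For part 2, apply this at noise $10^5\delta^*$ if $10^5\delta^*\le g/1000$. Otherwise $\delta\ge2g$, and Proposition 14 applies.

*Theorem 6.* In part 3, take $m=\lceil32g/\delta\rceil$. Then $m\ge640$, $m+1\le33g/\delta$ and $40m\le d$. Apply Proposition 13 and Lemma 9.

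For part 2, apply this at noise $1320g/d$ if $d\ge26400$. Otherwise $\delta\ge2g$, and Proposition 14 applies. ∎

## 7 Conclusion and Future Directions

We have determined, up to absolute constants, how much adversarial noise each of the two standard margin conditions can absorb, and how many false connections are unavoidable beyond that level. The bound $rg$ of Wang and Xu is the best dimension-free guarantee under their hypothesis, for any algorithm.

Several questions remain.

- Our margin is imposed cluster by cluster, as in the original theorems. The lower bounds do not cover the stronger assumption $\min_\ell r_\ell-\max_\ell\mu_\ell\ge g$.
- The hard instances use exponentially many points and clusters. The rates could improve when these are limited.
- The dependence on $d$ in Theorem 5 is settled only for $\lambda\asymp1/r$.
- Our error is that of the worst column. Its average over columns could have a smaller minimax rate.
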